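# A short proof of the limit theorems for the occupation time density estimator from stationary functional data.

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\sqrt n$ asymptotic normality of the density estimator of Llop, Forzani and Fraiman, under their hypotheses: independent first-order stationary curves with a local time, a density with two bounded derivatives, a variance condition, and $n^{1/2}\ll k_n\ll n^{3/4}$. The same argument gives their strong consistency theorem and, at points where the density is positive, their strong rates. Positivity follows from their hypotheses when the bivariate densities are continuous at the diagonal point, and an example shows that the rates can fail without it.

*Key words:* Functional data, Occupation measure, Nearest neighbors, Asymptotic normality.

## 1. Introduction.

When each observation is a whole curve, a marginal density can sometimes be estimated at the parametric rate. An irregular curve visits an interval of levels, so a fixed proportion of the sample carries information about a given level, however small the window around it.

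We consider independent copies $X_1,\dots,X_n$ of a process

$$X(t)=\mu+e(t),\qquad t\in T, \tag{1}$$

where $\mu$ is constant and all the variables $X(t)$ have the same unknown density $f$. To estimate $f(x)$, one widens a window around $x$ until the curves have spent a total time $k_n$ in it.

For independent real observations this is the nearest neighbor estimator of Loftsgaarden and Quesenberry [5]. Moore and Yackel [6] showed that it inherits the consistency properties of kernel estimators. For a single path observed over a growing interval, Castellana and Leadbetter [1] found parametric rates for kernel estimators, and Labrador [3] introduced the occupation time estimator. For model (1), Llop, Forzani and Fraiman [4] proved strong consistency, strong rates and, as their main result, $\sqrt n$ asymptotic normality. Theirs is the only earlier proof we know. It consists of two separate calculations with Bernstein's inequality and a third with Lindeberg's theorem.

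We keep the standard first step, also used in [4], of exchanging the random window for a deterministic one. After that we need only two elementary facts.

The first is that the time spent between two windows is bounded and nonnegative, so its variance is controlled by its mean. This is the device of Ghosh's proof [2] of the Bahadur representation of quantiles. Together with the variance hypothesis at a single window for each $n$, it supplies every variance estimate we need.

The second is the textbook second-order expansion of $E e^{\lambda S}$ for a sum $S$ of bounded variables. A fixed real $\lambda$ proves consistency and rates in one argument, and an imaginary $\lambda$ proves normality. No concentration theorem or central limit theorem is quoted, and no result of [4] is used.

Section 2 states the three theorems, numbered as in [4]. Section 3 treats the zeros of $f$, where the rate theorem of [4] needs a qualification. We do not discuss the extension to a nonconstant mean or the classification rule of [4]. The proofs are in the Appendix.

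## 2. The estimator for stationary processes.

Let $T$ be a finite interval of length $|T|>0$, let $X$ be jointly measurable, and fix $x\in\mathbb R$. The fraction of time that the $i$th curve spends within distance $h$ of $x$ is

$$Y_i(h)=\frac1{|T|}\int_T \mathbb I_{\{|X_i(t)-x|\le h\}}\,dt .$$

It lies in $[0,1]$ and is nondecreasing in $h$. Put $q_n=k_n/(n|T|)$. The radius $H_n$ and the estimator are defined by

$$\sum_{i=1}^n Y_i(H_n)=nq_n,\qquad \hat f_n(x)=\frac{q_n}{2H_n}=\frac{k_n}{2n|T|H_n}. \tag{2}$$

If $X$ has a local time, then $Y_i$ is continuous and $Y_i(0)=0$. Hence (2) has a solution as soon as $q_n<1$, and every solution is positive. Any measurable choice of solution may be used.

### 2.1. Consistency, rates and limit distribution.

Let $f_{st}$ denote the density of $(X(s),X(t))$. We work with the hypotheses of [4].

**H1** The curves $X_i$ are independent copies of $X$, and $X$ has a local time.

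**H2** For every $t\in T$, the variable $X(t)$ has density $f$.

**H3** $k_n\to\infty$, $k_n/n\to0$, and $\sum_n e^{-ck_n}<\infty$ for every $c>0$.

**H4** $f$ is Lipschitz.

**H5** There is $c_0(x)\in(0,\infty)$ such that, for every $c>0$ and with $h=ck_n/n$,

$$\frac1{h^2}\int_T\int_T\int_{x-h}^{x+h}\int_{x-h}^{x+h}\big(f_{st}(a,b)-f(a)f(b)\big)\,da\,db\,ds\,dt\longrightarrow c_0^2(x).$$

Write $\tau(h)$ for the standard deviation of $Y_1(h)$. By Fubini's theorem,

$$EY_1(h)=2h\,m(h),\qquad\text{where}\quad m(h)=\frac1{2h}\int_{x-h}^{x+h}f(a)\,da,$$

and the fourfold integral in H5 equals $|T|^2\tau^2(h)$. Thus H5 says that

$$\tau(h)\sim 2\sigma h\quad\text{for } h=ck_n/n,\qquad\text{where}\quad \sigma=\frac{c_0(x)}{2|T|}. \tag{3}$$

We write $Z_n\to0$ a.co. (almost completely) when $\sum_nP(|Z_n|>\epsilon)<\infty$ for every $\epsilon>0$.

**Theorem 1. Strong consistency.** *Assume H1–H3. Then $\hat f_n(x)\to f(x)$ a.co. at every $x$ such that $m(h)\to f(x)$ as $h\downarrow0$. This includes every continuity point of $f$ and, by Lebesgue's differentiation theorem, almost every $x$.*

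**Theorem 2. Strong rates.** *Assume H1, H2 and H4. Let $k_n,v_n\to\infty$ be positive sequences such that $v_nk_n/n\to0$ and $\sum_n e^{-ck_n/v_n}<\infty$ for every $c>0$. If H5 holds at $x$ and $f(x)>0$, then*

$$v_n\big(\hat f_n(x)-f(x)\big)\to0\quad a.co.$$

**Theorem 3. Asymptotic normality.** *Assume H1 and H2, that $f$ has two bounded derivatives, and that $\sqrt n/k_n\to0$ and $k_n/n^{3/4}\to0$. Then, at every $x$ where H5 holds,*

$$\sqrt n\big(\hat f_n(x)-f(x)\big)\xrightarrow{\ d\ }\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{c_0^2(x)}{4|T|^2}.$$

**Remark 1.** The limit distribution function is $\Phi(2|T|z/c_0(x))$, the one reached at the end of the proof in [4]. There H5 also identifies $c_0^2(x)$ with

$$J(x)=\int_T\int_T\big(f_{st}(x,x)-f^2(x)\big)\,ds\,dt>0 .$$

When the limit can be taken under the integral sign, the relation is $c_0^2=4J$, because the square of integration has area $4h^2$. Theorems 1–3 do not require this identification.

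## 3. Points where the density vanishes.

The condition $f(x)>0$ of Theorem 2 is not written in [4]. Part (i) below shows that it follows from the hypotheses there when $f_{st}(x,x)$ is read as a value at a point of continuity. Under that reading, Theorem 2 is the full statement of [4]. Without continuity that statement can fail, and part (ii) gives what remains true.

**Proposition 4.** *Assume H1, H2 and H4.*

*(i) If $J(x)>0$ and $f_{st}$ is continuous at $(x,x)$ for almost every $(s,t)$, then $f(x)>0$.*

*(ii) If $f(x)=0$, H3 holds, $v_n\to\infty$ and $v_n^2k_n/n\to0$, then $v_n\hat f_n(x)\to0$ a.co.*

**Example 1.** Let $T=[0,1]$ and $X(t)=Z\,U(t)$. Here $U$ is Brownian motion reflected in $[1,2]$ and started from the uniform law, and $Z$ is independent of $U$ with density $\varphi(a)=|a|e^{-a^2}$. Let $k_n\to\infty$ and $k_n/n\to0$. Then H1, H2 and H4 hold, H5 holds at every $x$, and $f(0)=0$. However,

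$$P\Big(\hat f_n(0)\ge\tfrac16\sqrt{k_n/n}\Big)\to1. \tag{4}$$

So the condition $v_n^2k_n/n\to0$ in (ii) is necessary for this process. In particular, $k_n=n^{1/2}$ and $v_n=n^{1/3}$ satisfy the conditions on the sequences in Theorem 2, while $v_n\hat f_n(0)\to\infty$ in probability.

## 4. Conclusions.

For independent first-order stationary curves, the three limit theorems come from comparing the estimator with a level $y$. The choices $y=f(x)\pm\epsilon$, $y=f(x)\pm\epsilon/v_n$ and $y=f(x)+z/\sqrt n$ give consistency, rates and normality under their respective hypotheses. The local time serves only to solve (2). At a zero of a Lipschitz density, the rates hold under the additional condition $v_n^2k_n/n\to0$, which cannot be weakened in general.

## Appendix A.

All estimates are for large $n$. Given a level $y>0$, possibly depending on $n$, put

$$h=\frac{q_n}{2y},\qquad S=\sum_{i=1}^n\big(Y_i(h)-EY_i(h)\big),\qquad B^2=\operatorname{var}S=n\tau^2(h),\qquad u=2nh\big(y-m(h)\big).$$

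By (2), $S-u=\sum_i\big(Y_i(h)-Y_i(H_n)\big)$ and $\hat f_n(x)/y=h/H_n$. Since the $Y_i$ are nondecreasing,

$$\hat f_n(x)\ge y\ \Rightarrow\ S\ge u,\qquad\qquad \hat f_n(x)\le y\ \Rightarrow\ S\le u. \tag{A.1}$$

For $r\ge0$, the difference $Y_1(h)-Y_1(r)$ has constant sign and modulus at most 1. Therefore

$$\big(\tau(h)-\tau(r)\big)^2\le E\big(Y_1(h)-Y_1(r)\big)^2\le\big|EY_1(h)-EY_1(r)\big|. \tag{A.2}$$

For $r=0$ this reads $\tau^2(h)\le2h\,m(h)$. If $f$ is bounded near $x$, the right side is $O(|h-r|)$ for small $h$ and $r$.

Finally, $|e^w-1-w-w^2/2|\le|w|^3/2$ for complex $|w|\le1$. Each summand $\xi$ of $S$ satisfies $E\xi=0$ and $|\xi|\le1$, hence $E|\xi|^3\le E\xi^2=B^2/n$. By independence, for complex $|\lambda|\le1$,

$$Ee^{\lambda S}=\Big(1+\frac{\lambda^2B^2}{2n}(1+\rho)\Big)^n\qquad\text{for some } |\rho|\le|\lambda|. \tag{A.3}$$

**Proof of Theorems 1 and 2.** For Theorem 1 set $v_n=1$. Fix $\epsilon>0$ and a sign, and take $y=f(x)\pm\epsilon/v_n$. In Theorem 1 a level $y\le0$ can be ignored, since $\hat f_n(x)>0$. In all other cases $y$ has a positive limit, so $h\asymp q_n\to0$.

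We have $m(h)-f(x)=o(1/v_n)$. In Theorem 1 this is the assumption on $x$, and in Theorem 2 it follows from H4 and $q_nv_n\to0$. Hence

$$\pm u\sim 2\epsilon nh/v_n\asymp k_n/v_n .$$

Also $B^2=O(k_n/v_n)$. In Theorem 1 this is (A.2) with $r=0$. In Theorem 2 take $r=q_n/(2f(x))$, so that $|h-r|=O(q_n/v_n)$. Then (3) at $r$ and (A.2) give $B^2=O(nq_n^2+nq_n/v_n)=O(k_n/v_n)$.

Thus $B^2\le C|u|$ for a constant $C\ge1$. Take $\lambda=1/(2C)$. By (A.1), Markov's inequality and (A.3),

$$P\big(\pm v_n(\hat f_n(x)-f(x))\ge\epsilon\big)\le P(\pm S\ge|u|)\le e^{-\lambda|u|+\lambda^2B^2}\le e^{-|u|/(4C)} .$$

This is summable because $|u|\asymp k_n/v_n$. ∎

**Proof of Theorem 3.** Taylor's formula gives $m(h)=f(x)+O(h^2)$. If $f(x)=0$, then (A.2) gives $\tau^2(h)=O(h^3)$ as $h\downarrow0$, contrary to (3). So $f(x)>0$, and we put $r=q_n/(2f(x))$. The conditions on $k_n$ say that $\sqrt n\,r\to\infty$ and $\sqrt n\,r^2\to0$.

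Fix $z\in\mathbb R$ and take $y=f(x)+z/\sqrt n$. Then $h-r=O(r/\sqrt n)=o(r^2)$, so (A.2) and (3) give $\tau(h)=\tau(r)+o(r)\sim2\sigma h$. Consequently

$$B\sim2\sigma h\sqrt n\to\infty,\qquad \frac uB=\frac{2h\sqrt n}{B}\,\big(z+O(\sqrt n\,h^2)\big)\to\frac z\sigma .$$

For real $\omega$, (A.3) with $\lambda=i\omega/B$ gives $Ee^{i\omega S/B}\to e^{-\omega^2/2}$. By Lévy's continuity theorem, $S/B$ converges in distribution to $\mathcal N(0,1)$. By (A.1),

$$P(S<u)\le P\big(\sqrt n(\hat f_n(x)-f(x))\le z\big)\le P(S\le u),$$

and both bounds tend to $\Phi(z/\sigma)$. ∎

## Appendix B.

This appendix concerns only Section 3.

**Proof of Proposition 4.** (i) Since $J(x)>0$, some $f_{st}$ is both positive and continuous at $(x,x)$. So $f_{st}\ge\eta$ on $[x-\eta,x+\eta]^2$ for some $\eta>0$. Integrating out one variable gives $f\ge2\eta^2$ almost everywhere on $[x-\eta,x+\eta]$. By continuity, $f(x)>0$.

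(ii) Take $y=\epsilon/v_n$, so that $h=q_nv_n/(2\epsilon)$. By H4, $m(h)/y=O(q_nv_n^2)\to0$. Hence $u=nq_n(1-m(h)/y)\sim nq_n$, and (A.2) gives $B^2\le nq_n\,m(h)/y\le u$ for large $n$. As in the proof of Theorems 1 and 2, $P(v_n\hat f_n(x)\ge\epsilon)\le e^{-u/4}$, which is summable by H3. ∎

**Proof of the claims in Example 1.** The process $U$ has continuous paths, uniform marginals and a local time, and $Z\ne0$ almost surely. So H1 and H2 hold, with $f(x)=\int_1^2\varphi(x/a)\,da/a$. Like $\varphi$, this function is Lipschitz and vanishes at 0.

For $\delta=|t-s|>0$, the density of $(U(s),U(t))$ is

$$p_\delta(a,b)=1+2\sum_{j\ge1}e^{-\pi^2j^2\delta/2}\cos\big(\pi j(a-1)\big)\cos\big(\pi j(b-1)\big)$$

on $[1,2]^2$, and zero elsewhere. It is at most $C\delta^{-1/2}$, and it is at least 1 on the diagonal of that square.

Let $x\ne0$. The density $f_{st}(a,b)=E\big[Z^{-2}p_\delta(a/Z,b/Z)\big]$ is continuous at $(x,x)$ and is $O(\delta^{-1/2})$ uniformly near that point. By dominated convergence, the limit in H5 exists and equals $4J(x)<\infty$. Put $W=|Z|^{-1}\mathbb I_{\{1\le x/Z\le2\}}$. Then $f(x)=EW$ and $f_{st}(x,x)\ge EW^2$, so $J(x)\ge\operatorname{var}W>0$.

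Let $x=0$. Since $P(|Z|\le a)=1-e^{-a^2}$, we have $EY_1(h)\le h^2$ and, by dominated convergence,

$$\frac{EY_1^2(h)}{h^2}\longrightarrow\int_0^1\!\!\int_0^1E\big[\max(U(s),U(t))^{-2}\big]\,ds\,dt\in[\tfrac14,1]\qquad(h\downarrow0).$$

So H5 holds at 0. The relation $c_0^2=4J$ also holds there if $f_{st}(0,0)$ is defined as the limit of the averages of $f_{st}$ over $[-h,h]^2$.

The number of indices $i\le n$ with $|Z_i|\le\sqrt{2k_n/n}$ is binomial, with mean asymptotic to $2k_n$. By Chebyshev's inequality it exceeds $k_n$ with probability tending to 1. Each of these curves stays within $3\sqrt{k_n/n}$ of 0 throughout $T$. On that event $H_n\le3\sqrt{k_n/n}$, which gives (4). ∎
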